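# Asymptotically Exact Minimax Bias Reduction with Data-Adaptive Working Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bias-reduced doubly robust estimation fits nuisance working models so that the final estimator has small bias when these models are wrong. We determine how small the error can be made when the working models are chosen from the data. A working model is a finite, possibly nested, library of arbitrary functions with known bounds on its misspecification, and we take the worst case over libraries of given sizes. The target is the average of any Lipschitz function of finitely many conditional probabilities or bounded regression functions, whose range is convex and satisfies positivity. We show that the minimax error always has order $\Omega_n+n^{-1/2}$, where $\Omega_n$ is defined by information constraints on a single observation. It equals $\{1+o(1)\}\Omega_n/2$ when $\Omega_n$ and all nonzero misspecification bounds dominate $n^{-1/2}$ and the libraries grow. One sequential procedure attains these values, whether or not the parameter is smooth or doubly robust. For a mean with outcomes missing at random, we obtain the least possible bias in closed form when both working models are wrong by vanishing amounts and have log-size $o(n)$. The sampling error can then be kept efficient at the same time.

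**Keywords:** bias reduction, double robustness, minimax risk, missing data, model misspecification, mutual information, nuisance parameters, working models

## 1 Introduction

Doubly robust estimators are consistent when either of two nuisance working models is correct [1]. In practice both are likely to be wrong, and the resulting bias can be large [2]. Vermeulen and Vansteelandt [3] therefore proposed to fit parametric working models with the bias of the target estimator in mind. They later allowed the outcome model to be data-adaptive [4]. Their criterion is local, and their inference with a data-adaptive outcome model requires a correct missingness model.

This leaves the motivating question open. If working models are selected from the data and may all be wrong, what is the smallest bias that any procedure can guarantee, and which procedure guarantees it? To our knowledge, existing answers that account for the cost of selection concern particular parameters and hold up to unspecified constants. Such answers cannot rank two bias-reduction methods of the same order. Nor can they say by how much a confidence interval must be widened.

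We give an asymptotically exact answer for averages of Lipschitz functions of finitely many regression functions, under positivity and convexity of their range. It holds in the worst case over libraries of candidate functions with given sizes and known misspecification bounds.

As an illustration, consider the mean of an outcome in $[0,1]$ that is missing at random, with response probabilities at least $\gamma$. Suppose that one of $M$ candidate pairs approximates the missingness mechanism within $\delta_g$ and the outcome regression within $\delta_Q$, in root mean square. Under the conditions of Theorem 2, which include $\delta_g,\delta_Q\to0$, $M\to\infty$ and $\log M=o(n)$, the least possible bias is asymptotically

$$\frac{\delta_g\,\delta_Q}{\gamma}+\frac{\sqrt{1-\gamma}}{2\gamma}\,\frac{\log M}{n}.$$

The first term is the price of misspecification and the second is the price of searching the library. Neither constant can be improved.

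Section 2 sets out the problem and Section 3 states the general theorem. Section 4 constructs the estimator. Section 5 treats the missing data problem of [4], with a small missingness model and a large outcome model. Section 6 considers other parameters, and Section 7 discusses limitations. The proofs of the theorems are in the Appendix.

### 1.1 Overview of related literature

Bias-reduced estimation has been extended to sparse models [5–7]. Doubly robust inference with general learners is available under additional conditions on the fitted nuisance functions [8–11]. Minimax rates for fixed black-box fits were derived by Balakrishnan et al. [12] and Jin and Syrgkanis [13].

The closest results separate the approximation error of a working model from its complexity. They are due to Gu et al. [14], Gu [15] and Hu and Simchi-Levi [16]. Their sharp rates concern the partially linear model and hold up to constants, and [14, 15] also give upper bounds for other linear functionals. In particular, the order of the display above is that found in [15]. We add exact constants, general and possibly nonsmooth parameters, and any number of approximation scales.

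For linear functionals on convex models, minimax risks and interval lengths are governed by a modulus of continuity [17–19]. Theorem 1 is a counterpart for libraries, which are not convex.

Several ingredients are borrowed. The lower bound combines the hidden strata of Robins and Ritov [20] with soft covering from information theory [21, 22]. The estimator builds on exponential weighting under logarithmic loss [23, 24] and on its multiscale versions [25]. As in Xu and Zeevi [26], it optimizes a Bayesian criterion at each step and uses the first-order conditions to obtain a frequentist guarantee. The pairwise combination of models follows Juditsky and Nemirovski [27].

## 2 Estimation with libraries of working models

### 2.1 Target parameters

We observe $n$ i.i.d. copies of $(X,V)$ with law $P$. The covariate $X$ lies in an uncountable standard Borel space, and $V$ lies in the probability simplex of $\mathbb R^d$. Categorical variables are coded by indicators, and an outcome $Y\in[0,1]$ by $(1-Y,Y)$. Write $p(X)=E(V\mid X)$. The target is

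$$\psi(P)=E\,\tau\{p(X)\}.$$

**Standing assumption.** The vector $p(X)$ lies in a known compact convex set $\mathcal S$. This set has nonempty interior relative to the simplex, and all coordinates of its points are positive. The function $\tau:\mathcal S\to\mathbb R$ is Lipschitz and not constant.

For example, let $R$ indicate that $Y$ is observed and take $V=(1-R,\,R(1-Y),\,RY)$. Then $p=(1-g,\,g(1-Q),\,gQ)$, where $g=P(R=1\mid X)$ and $Q=E(Y\mid R=1,X)$. The choice $\tau(p)=Q$ gives $\psi=E(Y)$ under missingness at random. Average treatment effects, expected conditional covariances and values of optimal treatment rules have the same form.

### 2.2 Working models

A *specification* is a list $(a_l,\delta_l,t_l)$, $l=1,\dots,m$. Here $a_l$ is a continuous map from $\mathcal S$ to a Euclidean unit ball, so that $a_l\{p(X)\}$ is a nuisance function. The number $\delta_l\ge0$ is a tolerance, and $\log2\le t_1\le\dots\le t_m$ are log-sizes.

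A *library* $\mathcal H$ for this specification is a nonempty set of tuples $h=(h_1,\dots,h_m)$ of measurable functions of $X$ with values in these balls. For each $l$ it has at most $e^{t_l}$ distinct initial segments $(h_1,\dots,h_l)$. It defines the model

$$\mathcal M(\mathcal H)=\big\{P:\text{ some }h\in\mathcal H\text{ has }E|a_l\{p(X)\}-h_l(X)|^2\le\delta_l^2\text{ for all }l\big\}.$$

Features of $p$ that are not listed are unrestricted. A nuisance function may be listed repeatedly, with growing size and shrinking tolerance.

We allow $K$ specifications, of which only one needs to hold. Double robustness with $M$ candidates per model corresponds to the two specifications $(g,0,\log M)$ and $(Q,0,\log M)$. The quantity of interest is

$$\mathcal R_n=\sup_{\mathcal H_1,\dots,\mathcal H_K}\ \inf_{\hat\psi}\ \sup_{P\in\bigcup_s\mathcal M(\mathcal H_s)}E_P|\hat\psi-\psi(P)|.$$

The estimator may use the libraries and specifications, all of which may depend on $n$. Throughout, $c$ and $C$ denote positive constants that depend only on $\mathcal S$, $\tau$ and $K$.

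## 3 The least possible bias

### 3.1 An information modulus

An *array* is a random element $p$ of $\mathcal S$ on a finite probability space, together with $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_m$. Put $r_l=E(p\mid\mathcal F_l)$ and

$$I_l=E\,\mathrm{KL}(r_l\,\|\,r_0),\qquad v_l=E\big|a_l(p)-E\{a_l(p)\mid\mathcal F_l\}\big|^2,$$

where KL is the Kullback–Leibler divergence. The array is *admissible* for a specification if $I_l\le t_l/n$ and $v_l\le\delta_l^2$ for all $l$.

One may think of $\mathcal F_0$ as what the analyst knows about an individual. Then $\mathcal F_l$ is what would be known after learning the first $l$ components of the best candidate. The quantity $I_l$ is the information that one response carries about these components.

Let $\Omega_{ss'}$ be the supremum of $E\{\tau(p')-\tau(p)\}$ over pairs of arrays on a common space such that

- $p$ is admissible for specification $s$ and $p'$ for specification $s'$;
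- the two arrays have the same $\mathcal F_0$, and $E(p\mid\mathcal F_0)=E(p'\mid\mathcal F_0)$.

Put $\Omega_n=\max_{s,s'}\Omega_{ss'}$. This definition involves neither the libraries nor the covariate space.

Two pairs can be mixed, with the indicator of the component included in $\mathcal F_0$. This averages the objective and all $I_l$ and $v_l$. In particular, mixing with a constant pair $p=p'$ multiplies all of them by any chosen factor in $(0,1)$. We call this *dilution*.

### 3.2 Main result

Let $t_*$ be the smallest $t_1$ among the specifications. Let $\delta_*$ be the smallest positive tolerance, with $\delta_*=\infty$ if there is none. Put

$$\eta_n=\min\{1,\ t_*^{-1/3}+n^{-1/4}+(n\delta_*^2)^{-1/2}\}.$$

**Theorem 1 (Minimax error).** *Under the standing assumption, the following hold for all $n$ and all specifications.*

*(a) For all libraries and all $P\in\bigcup_s\mathcal M(\mathcal H_s)$, the estimator of Section 4 satisfies*

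$$E_P\big(|\hat\psi-\psi(P)|-\Omega_n/2\big)_+\le C(\eta_n\Omega_n+n^{-1/2}).$$

*(b) We have $\mathcal R_n\ge(1-C\eta_n)\,\Omega_n/2$ and $\mathcal R_n\ge c\,(\Omega_n+n^{-1/2})$.*

*Hence $\mathcal R_n$ always has order $\Omega_n+n^{-1/2}$. If $\eta_n\to0$ and $\sqrt n\,\Omega_n\to\infty$, then $\mathcal R_n=\{1+o(1)\}\,\Omega_n/2$.*

**Remark.** The constants do not depend on $m$, so general covering-number assumptions are included. Suppose that, for $l=0,\dots,m$, each of $k$ nuisance functions lies within a given tolerance of a set of $\exp(2^l)$ functions. List these constraints in order of $l$. Part (a) applies with log-sizes $2k\,2^l$, and part (b) with log-sizes $2^l$. By dilution, the two moduli differ by a factor of at most $2k$. For fixed $k$, this determines the worst-case rate for every profile of entropy and approximation error, without logarithmic loss.

## 4 A minimax bias-reduced estimator

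### 4.1 Main idea

The procedure of [3] makes the estimator insensitive to small changes in the nuisance parameters. We ask for insensitivity to the choice of candidate across an entire library.

Each candidate receives a lower or an upper estimate of $\psi$, which is valid if that candidate meets the tolerances. The smallest lower estimate and the largest upper estimate are then valid whichever candidate is right. We build the estimating functions one observation at a time, so that the second exceeds the first by at most about $\Omega_n$ for every data set.

### 4.2 Implementation of the procedure

Steps 1–3 are run for each ordered pair $(s,s')$, including $s=s'$. Primes mark objects belonging to $s'$. Put $\varepsilon=\min\{1/2,\ t_*^{-1/3}+n^{-1/4}\}$.

**Step 1: Tuning constants.** Take Lagrange multipliers $\lambda_l,\lambda_l'$ for the information constraints in $\Omega_{ss'}$, and $\mu_l,\mu_l'$ for the tolerance constraints. Take also a constant $L_0>0$. Lemma 1 specifies these numbers. We set $\mu_l=\infty$ when $\delta_l=0$, with the convention $\infty\cdot0=0$. Write

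$$D=\sum_l\mu_l\delta_l^2,\qquad D'=\sum_l\mu_l'\delta_l'^2,\qquad T=\frac1n\Big(\sum_l\lambda_lt_l+\sum_l\lambda'_lt'_l\Big),\qquad L=\sum_l\lambda_l+\sum_l\lambda_l'.$$

**Step 2: Penalized targets.** For observation $i$ and candidate $h^j\in\mathcal H_s$, define

$$F_{ij}(p)=\tau(p)+\sum_l\mu_l\,|a_l(p)-h^j_l(X_i)|^2,\qquad p\in\mathcal S.$$

Define $F'_{ij}$ from $\mathcal H_{s'}$ in the same way, with $-\tau$ in place of $\tau$. Discard every candidate for which one of these functions is identically infinite. Let

$$f_{ij}(q)=\min\{EF_{ij}(p):Ep=q\}$$

be the convex envelope of $F_{ij}$, and define $f'_{ij}$ likewise.

**Step 3: Sequential bias reduction.** Give each candidate a weight $w_j$, the weights forming a probability vector, and a point $q_j$ at which $f_{ij}$ is finite. Let $r=\sum_jw_jq_j$. Let $r_{jl}$ be the weighted mean of the $q$'s over candidates sharing their first $l$ components with $j$. Put

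$$A_i(w,q)=\sum_jw_j\Big\{f_{ij}(q_j)+\sum_l\lambda_l\,\mathrm{KL}(r_{jl}\|r)\Big\},\qquad G_i=A_i(w,q)+A_i'(w',q')+L_0|r-r'|^2 .$$

Let $w^{(l)}$ be the distribution that $w$ induces on initial segments of length $l$. With $H$ denoting Shannon entropy, put $\mathcal E(w)=(1+\varepsilon)\sum_l\lambda_lH(w^{(l)})$.

Start from scores $S_j=S'_j=0$. For $i=1,\dots,n$, choose $(w,q,w',q')$ to maximize

$$w\cdot S+\mathcal E(w)+w'\cdot S'+\mathcal E'(w')-G_i. \tag{1}$$

With $e=r-r'$, and with logarithms and ratios taken coordinatewise, compute

$$y_j=\sum_l\lambda_l\log\frac{r_{jl}}r,\qquad \tilde y_j=(1+\varepsilon)\sum_l\lambda_l\log\frac{r_{jl}+\varepsilon r}{(1+\varepsilon)r},$$

$$\beta_j=f_{ij}(q_j)+q_j\cdot y_j+2L_0\,e\cdot(q_j-r).$$

Then update

$$S_j\leftarrow S_j-\beta_j+V_i\cdot\tilde y_j+2L_0\,e\cdot(V_i-r)+\tfrac12L_0|e|^2. \tag{2}$$

Update $S'$ by the same formulas with primed quantities and $e'=-e$.

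**Step 4: Estimating the target parameter.** Put $\hat\theta=-\max_jS_j/n$ and

$$\hat\psi_{ss'}=\hat\theta-D+\Omega_{ss'}/2,\qquad \hat\psi=\min_s\max_{s'}\hat\psi_{ss'}.$$

If Step 2 discards all candidates for $s$, set $\hat\psi_{ss'}=\max\tau$. Otherwise, if it discards all candidates for $s'$, set $\hat\psi_{ss'}=\min\tau$.

### 4.3 Inference

By Theorem 1(a) and Markov's inequality,

$$\hat\psi\pm\{\Omega_n/2+C\alpha^{-1}(\eta_n\Omega_n+n^{-1/2})\}$$

has coverage at least $1-\alpha$ at every sample size, whichever specification holds. When $\eta_n\to0$ and $\sqrt n\,\Omega_n\to\infty$, its length is $\{1+o(1)\}\Omega_n$. By Appendix B, any interval that is shorter by a fixed factor then has worst-case coverage at most $1/2+o(1)$.

## 5 A population mean with incomplete data

We now evaluate the modulus in the setting of [4]. We also treat the case in which bias and standard error have the same order.

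Let $\mathcal S$ be given by $\gamma\le g\le\bar\gamma$ and $\underline Q\le Q\le\bar Q$, where $0<\gamma<\bar\gamma<1$ and $0<\underline Q<1/2<\bar Q<1$. Consider the single specification with two levels

$$(g,\delta_g,t_1),\qquad(Q,\delta_Q,t_2).$$

Thus there are at most $e^{t_1}$ candidate missingness mechanisms and at most $e^{t_2}$ candidate pairs. Define

$$\kappa=\frac{\sqrt{1-\gamma}}{2\gamma},\qquad k(x,z)=\frac{x^2}{2\gamma(1-\gamma)}+2\gamma z^2,$$

$$B_n=\frac{\kappa t_1}n+\frac1\gamma\max\Big\{xz+\delta_Q\sqrt{\delta_g^2-x^2}\ :\ 0\le x\le\delta_g,\ z\ge0,\ k(x,z)\le\frac{t_2-t_1}n\Big\}.$$

Let $D_P^*=R(Y-Q)/g+Q-\psi$ be the efficient influence function, and let $\sigma^2(P)$ be its variance. Fix $\alpha\in(0,1/2)$ and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law.

**Theorem 2 (Efficiency bound with bias).** *Suppose that $t_1\to\infty$, $t_2=o(n)$ and $\delta_g,\delta_Q\to0$. Suppose that each tolerance $\delta$ is zero or satisfies $n\delta^2\to\infty$.*

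*(a) We have $\Omega_n=\{2+o(1)\}B_n$, and so $\mathcal R_n=\{1+o(1)\}B_n+O(n^{-1/2})$.*

*(b) There are an estimator $\hat\psi$ and numbers $\epsilon_n\to0$ such that*

$$\Big|\hat\psi-\psi(P)-\frac1n\sum_{i=1}^nD_P^*(X_i,V_i)\Big|\le(1+\epsilon_n)B_n+\frac{\epsilon_n}{\sqrt n}$$

*with probability tending to one, uniformly over libraries and $P\in\mathcal M(\mathcal H)$. There is also a uniformly consistent $\hat\sigma$. Consequently, the interval*

$$\hat\psi\pm\{(1+\epsilon_n)B_n+z_\alpha\hat\sigma/\sqrt n\}$$

*misses $\psi$ on each side with probability at most $\alpha+o(1)$, uniformly where $\sigma(P)$ is bounded away from zero.*

*(c) Let $P_0$ be a law with $\sigma(P_0)>0$ whose $p(X)$ stays in a compact subset of the interior of $\mathcal S$, and let $\epsilon\in(0,1)$. There are libraries and sets $\mathcal N_n\subset\mathcal M(\mathcal H)$, shrinking to $P_0$ in total variation, with the following property. Suppose that, uniformly on $\mathcal N_n$, an interval misses on each side with probability at most $\alpha+o(1)$ and has length at most $2c_n$ with probability tending to one. Then, for large $n$,*

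$$c_n\ge(1-\epsilon)\{B_n+z_\alpha\sigma(P_0)/\sqrt n\}.$$

So the least bias and the efficient variance are attained together. The classical efficiency bound can be guaranteed for all libraries exactly when $\sqrt nB_n\to0$.

The formula in the Introduction is the case $t_1=t_2$. The setting of [4] corresponds to $t_1=o(t_2)$. There,

$$B_n\sim\begin{cases}\dfrac{\kappa t_1}{n}+\dfrac{\delta_g}{\gamma}\Big(\delta_Q^2+\dfrac{t_2}{2\gamma n}\Big)^{1/2}&\text{if }n\delta_g^2/t_2\to0,\\[3mm]\dfrac{\kappa t_2}{n}+\dfrac{\delta_g\delta_Q}{\gamma}&\text{if }n\delta_g^2/t_2\to\infty.\end{cases}$$

When the missingness model is nearly right, its error multiplies both the approximation error and the estimation error of the outcome model. As the missingness model gets worse, the contribution of the outcome search stops growing at $\kappa t_2/n$. When $t_1=o(t_2)$, replacing $t_2$ by $t_1+t_2$ does not affect these limits. They therefore also apply to two separate libraries of sizes $e^{t_1}$ and $e^{t_2}$.

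## 6 Other target parameters

For smooth doubly robust parameters, the price of a search is the curvature of $\tau$ relative to the Fisher information. Define

$$\kappa_\pm=\max\Big\{0,\ \sup_{q,u}\frac{\pm\,u^T\nabla^2\tau(q)\,u}{\sum_{b=1}^d u_b^2/q_b}\Big\},$$

where $q\in\mathcal S$ and $u\neq0$ has coordinates summing to zero.

**Corollary 1.** *Let $\tau$ be twice continuously differentiable and not affine. Let the specifications be $(a^{(s)},0,t)$, $s=1,\dots,K$. Suppose that each $a^{(s)}$ has convex level sets on which $\tau$ is affine. If $t/\sqrt n\to\infty$ and $t/n\to0$, then*

$$\mathcal R_n\sim\frac{\kappa_++\kappa_-}2\cdot\frac tn .$$

*Proof.* In an admissible array, $p$ lies in one level set given $\mathcal F_1$. Hence $E\tau(p)=E\tau(r_1)$. With $N(q)=\sum_bq_b\log q_b$, the functions $\kappa_+N-\tau$ and $\kappa_-N+\tau$ are convex. Also $I_1=EN(r_1)-EN(r_0)$. Jensen's inequality gives

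$$-\kappa_-t/n\le E\tau(p)-E\tau(r_0)\le\kappa_+t/n,$$

so $\Omega_n\le(\kappa_++\kappa_-)t/n$.

Conversely, take two strata of probability $1/2$. On the first, let $p=q$ and $p'=q\pm u$ with equal probabilities. Here $q$ is interior, $(q,u)$ nearly attains $\kappa_+$, and $u$ is scaled so that $I'_1=t/n$. On the second, exchange the roles of $p$ and $p'$ and use $\kappa_-$. Omit a perturbation if its $\kappa$ is zero. Taylor expansion gives $\Omega_n\sim(\kappa_++\kappa_-)t/n$, and Theorem 1 applies. $\square$

**Example 1 (Missing data).** Suppose that either $g$ or $Q$ belongs to a given set of $M$ functions, while the other is arbitrary within the ranges of Section 5. Identity (9) below gives $\kappa_\pm=\kappa$. The minimax error is thus asymptotically $\kappa\log M/n$ when $\sqrt n\ll\log M\ll n$. It is the same as if both functions were known to be among $M$ candidate pairs.

**Example 2 (Instrumental variables).** The doubly robust estimator of Okui et al. [28] is built on expected conditional covariances with an instrument $Z$. Let $Z$ and $Y$ be binary, with all four conditional cell probabilities at least $\rho\in(0,1/4)$, and take $\psi=E\,\mathrm{Cov}(Z,Y\mid X)$. Let the working models concern $E(Z\mid X)$ and $E(Y\mid X)$. At a given $q$, the two extreme curvatures are $\mathrm{sd}(Z)\,\mathrm{sd}(Y)\mp\mathrm{Cov}(Z,Y)$. Each has maximum $1/2-\rho$. Hence $\mathcal R_n\sim(1/2-\rho)t/n$ in the range of Corollary 1.

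**Example 3 (A nonsmooth parameter).** For binary $Y$ with $\pi(X)=P(Y=1\mid X)\in[\rho,1-\rho]$, consider the Bayes error $E\min\{\pi(X),1-\pi(X)\}$ and the specification $(\pi,0,t)$. Concavity of $\tau$ and Pinsker's inequality give $\Omega_n\le\{t/(2n)\}^{1/2}$. A symmetric two-point perturbation of $1/2$ attains this asymptotically. Hence $\mathcal R_n\sim\{t/(8n)\}^{1/2}$ when $t\to\infty$ and $t=o(n)$.

## 7 Discussion

For the parameters considered here, the least bias achievable with data-adaptive working models is the value of an optimization problem for a single observation. Its solution describes the hardest data-generating laws, and its Lagrange multipliers tune an optimal estimator.

There are four main limitations.

1. Optimality is in the worst case over libraries. Further structure, such as linearity or smoothness, can allow smaller errors [29]. Exact constants refer to the nested counts of Section 2.2. For separate libraries of comparable log-size, we obtain the general answer only up to a constant factor.
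2. The tolerances must be supplied. Some such input is unavoidable for confidence intervals, but we have not studied adaptation of the point estimator.
3. Problem (1) is not concave and grows with the libraries. The estimator serves as a benchmark, and we make no claim about its computational cost.
4. Parameters that depend on an entire conditional density, such as mediation functionals with a continuous mediator, are not covered.

## Appendix

### A Proof of Theorem 1(a)

Fix $(s,s')$. For $r\in\mathcal S$, let $U(r)$ be the infimum of

$$E\tau(p)+\sum_l(\lambda_lI_l+\mu_lv_l)$$

over arrays with trivial $\mathcal F_0$ and $Ep=r$. Define $U'$ in the same way from $-\tau$ and the primed constants.

**Lemma 1.** *There are nonnegative multipliers with $\lambda_m,\lambda'_{m'}>0$ and a number $\Phi\ge0$ such that*

$$\Phi+T+D+D'\le\Omega_{ss'}+2/n. \tag{3}$$

*Moreover, with $L_0=C(\sqrt n+L/\varepsilon+\varepsilon^{-2})$ and $\Phi^*=(1+2\varepsilon)\Phi+Cn^{-1/2}$,*

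$$U(r)+U'(r')+L_0|r-r'|^2\ge-\Phi^*\quad\text{for all }r,r'\in\mathcal S. \tag{4}$$

*Proof.* Impose the zero tolerances exactly. Regard $\Omega_{ss'}$ as a function of the remaining bounds $t_l/n$, $\delta_l^2$, $t_l'/n$ and $\delta_l'^2$, treated as separate variables. This function is bounded and nondecreasing, and it is concave by mixing. It therefore has a nonnegative supergradient at the given interior point.

Take this supergradient as the multipliers and put $\Phi=\Omega_{ss'}-T-D-D'$. The supergradient inequality gives

$$U(r)+U'(r)\ge-\Phi\quad\text{for all }r\in\mathcal S. \tag{5}$$

Constant arrays show that $\Phi\ge0$. Adding $1/t_m$ to $\lambda_m$, and likewise on the primed side, preserves (5) and gives (3).

Now mix an array of mean $r$ with a constant $z\in\mathcal S$, using weights $1-\varepsilon$ and $\varepsilon$ and including the indicator in $\mathcal F_1$. The chain rule for KL and positivity give

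$$U\{(1-\varepsilon)r+\varepsilon z\}\le(1-\varepsilon)U(r)+\varepsilon\tau(z)+CL\varepsilon|z-r|^2 .$$

The same holds for $U'$ with $-\tau$.

Let $\mathcal S$ contain the relative ball with center $o$ and radius $\varrho$, and put $e=r-r'$. If $|e|\le\varepsilon\varrho$, take

$$z=r+\frac{|e|}{\varepsilon\varrho}(o-r),\qquad z'=z+\frac{1-\varepsilon}\varepsilon\,e .$$

By convexity, $\mathcal S$ contains the ball of radius $|e|/\varepsilon$ around $z$. Thus $z,z'\in\mathcal S$. Further, $(1-\varepsilon)r+\varepsilon z=(1-\varepsilon)r'+\varepsilon z'$, and $|z-r|$, $|z'-r'|$ and $|z-z'|$ are at most $C|e|/\varepsilon$. Applying (5) at this common mean yields

$$-\Phi\le(1-\varepsilon)\{U(r)+U'(r')\}+C|e|+CL|e|^2/\varepsilon .$$

If $|e|>\varepsilon\varrho$, then $U(r)+U'(r')\ge\min\tau-\max\tau\ge-C|e|^2/\varepsilon^2$. Since $|e|\le n^{-1/2}+\sqrt n|e|^2$, both cases give (4). $\square$

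**Lemma 2.** *Let $V_1,\dots,V_n$ be independent with means $p_i\in\mathcal S$. Let $F_{ij}$ and $F'_{ij}$ be any nonrandom functions, each continuous on a nonempty compact subset of $\mathcal S$ and infinite elsewhere. Suppose that $\lambda_m,\lambda'_{m'},L_0>0$ and that $G_i\ge-\Phi^*$ everywhere, for every $i$. Then, for each fixed $j$ and $j'$,*

$$\hat\theta\le\frac1n\sum_iF_{ij}(p_i)+W,\qquad \hat\theta\ge-\frac1n\sum_iF'_{ij'}(p_i)-\Phi^*-(1+\varepsilon)T-W',$$

*where $EW_+$ and $EW'_+$ are at most $C(L/\varepsilon+L_0)/n$.*

*Proof.* The finite part of the graph of $F_{ij}$ has a compact convex hull. So $f_{ij}$ is bounded and lower semicontinuous on its compact domain, and its defining minimum is attained by a finitely supported law. It follows that (1) has a maximizer.

All weights of a maximizer are positive. Indeed, $G_i$ is Lipschitz in $w$, the entropies are concave, and $H(w^{(m)})=H(w)$ has infinite inward slope at the boundary.

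*First-order conditions.* The sum $\sum_jw_j\mathrm{KL}(r_{jl}\|r)$ is a mutual information. Its derivative with respect to the vector $w_jq_j$ is $\log(r_{jl}/r)$. Optimality of $q_j$ and convexity of $f_{ij}$ therefore imply that $q_j$ minimizes $f_{ij}(p)+(y_j+2L_0e)\cdot p$. As $f_{ij}\le F_{ij}$,

$$\beta_j\le F_{ij}(p)+p\cdot y_j+2L_0\,e\cdot(p-r)\quad\text{for all }p\in\mathcal S. \tag{6}$$

The gradient of $G_i$ in $w$ is $\beta$, up to a constant vector, and $w\cdot\beta=A_i(w,q)$. Stationarity in $w$ then gives, for every probability vector $\bar w$,

$$\bar w\cdot(S-\beta)+\mathcal E(\bar w)=w\cdot(S-\beta)+\mathcal E(w)-(1+\varepsilon)\sum_l\lambda_l\,\mathrm{KL}(\bar w^{(l)}\|w^{(l)}). \tag{7}$$

*A bound for every data set.* Let $\Psi(S)=\max_{\bar w}\{\bar w\cdot S+\mathcal E(\bar w)\}$. Then $\Psi(S)\ge\max_jS_j$, and $\Psi(0)+\Psi'(0)\le(1+\varepsilon)nT$.

Each coordinate of $(r_{jl}+\varepsilon r)/\{(1+\varepsilon)r\}$ has $w$-mean one and depends only on the initial segment of length $l$. By the Gibbs variational inequality, the $\bar w$-mean of its logarithm is at most $\mathrm{KL}(\bar w^{(l)}\|w^{(l)})$. Since $V_i$ lies in the simplex,

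$$\sum_j\bar w_j\,V_i\cdot\tilde y_j\le(1+\varepsilon)\sum_l\lambda_l\,\mathrm{KL}(\bar w^{(l)}\|w^{(l)}).$$

Together with (7), this shows that update (2) increases $\Psi$ by at most

$$-A_i(w,q)+2L_0\,e\cdot(V_i-r)+\tfrac12L_0|e|^2 .$$

Add the primed version. The terms in $V_i$ cancel, and the sum is $-G_i\le\Phi^*$. After $n$ steps,

$$\max_jS_j+\max_jS'_j\le n\Phi^*+(1+\varepsilon)nT. \tag{8}$$

*Sampling error.* Write $y_{ij}$, $\tilde y_{ij}$ and $e_i$ for the values at step $i$. They depend only on $V_1,\dots,V_{i-1}$. By (2) and (6), $-S_j\le\sum_iF_{ij}(p_i)+nW$, where

$$nW=\sum_i(p_i\cdot y_{ij}-V_i\cdot\tilde y_{ij})+\sum_i\{2L_0\,e_i\cdot(p_i-V_i)-\tfrac12L_0|e_i|^2\}.$$

We use the fact that $E\exp(\vartheta Z)\le1$ implies $EZ_+\le1/\vartheta$. By Hoeffding's lemma, applied conditionally at each step, the second sum satisfies this with $\vartheta=1/(2L_0)$.

For the first sum, fix $l$ and put $x=\log(r_{jl}/r)$, which is bounded by positivity. The function

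$$\ell(x)=(1+\varepsilon)\log\frac{e^x+\varepsilon}{1+\varepsilon}$$

has $\ell(0)=0$, $\ell'(0)=1$ and $\ell''\ge c\varepsilon$ on this range. Hence, with squares taken coordinatewise,

$$p_i\cdot x-V_i\cdot\ell(x)\le Z_i:=(p_i-V_i)\cdot x-c\varepsilon\,V_i\cdot x^2 .$$

The variable $Z_i$ is bounded. Its conditional mean is $-c\varepsilon\,p_i\cdot x^2$, and its conditional second moment is at most $Cp_i\cdot x^2$. So $E\exp(\vartheta\sum_iZ_i)\le1$ when $\vartheta$ is a small enough multiple of $\varepsilon$. Multiplying by $\lambda_l$ and summing over $l$ bounds the expected positive part of the first sum by $CL/\varepsilon$.

The first claim follows from $\hat\theta\le-S_j/n$. The second follows from the primed bound and (8). $\square$

*Proof of Theorem 1(a).* The maximizers in (1) can be chosen measurably [30]. Condition on the covariates, and put $p_i=p(X_i)$ and $\bar\psi=n^{-1}\sum_i\tau(p_i)$.

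Given $(w,q)$, draw $j$ from $w$ and then draw $p$ from a law attaining $f_{ij}(q_j)$. Let $\mathcal F_l$ be generated by the first $l$ components of candidate $j$. Then $h_l^j(X_i)$ is $\mathcal F_l$-measurable, so $v_l\le E|a_l(p)-h^j_l(X_i)|^2$. Thus $A_i(w,q)\ge U(r)$, and likewise $A'_i\ge U'(r')$. By (4), Lemma 2 applies.

Let $P\in\mathcal M(\mathcal H_s)$ and let $j$ be a candidate meeting the tolerances. Almost surely it is not discarded. Each squared error is at most 4 and has mean at most $\delta_l^2$, so its variance is at most $4\delta_l^2$. Therefore

$$E\Big\{\frac1n\sum_iF_{ij}(p_i)-\bar\psi-D\Big\}_+\le\sum_{l:\delta_l>0}\mu_l\min(\delta_l^2,\ \delta_l/\sqrt n)\le\eta_nD .$$

Since $L\le nT/t_*$, our choice of $\varepsilon$ gives $(L/\varepsilon+L_0)/n\le C(\varepsilon\Omega_n+n^{-1/2})$. By Lemma 2 and (3),

$$E(\hat\psi_{ss'}-\bar\psi-\Omega_n/2)_+\le C(\eta_n\Omega_n+n^{-1/2}).$$

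If instead $P\in\mathcal M(\mathcal H_{s'})$, the second inequality of Lemma 2 and (3) give the same bound for $E(\bar\psi-\hat\psi_{ss'}-\Omega_n/2)_+$. The conventions for an empty candidate set respect both bounds.

If $P\in\mathcal M(\mathcal H_{s_0})$, then $\min_s\hat\psi_{ss_0}\le\hat\psi\le\max_{s'}\hat\psi_{s_0s'}$. Sum the $2K$ bounds and use $E|\bar\psi-\psi|\le Cn^{-1/2}$. $\square$

### B Proof of Theorem 1(b)

*Construction.* Take an admissible pair of arrays. For the first array, put $M_0=1$ and let $M_l$ be the power of two in $(e^{t_l}/4,\,e^{t_l}/2]$. Add a level $m+1$ at which everything is measurable, so that $r_{m+1}=p$. Let $M_{m+1}$ be a very large multiple of $M_m$. Form a tree in which each node at depth $l-1$ has $M_l/M_{l-1}$ children.

Label the tree at random. The root receives an atom of $\mathcal F_0$, drawn with its probability. Given its parent's label, each node at depth $l$ independently receives an atom of $\mathcal F_l$, drawn from the conditional law. Grow a second tree from the same root for the second array, independently given the root label. Let $X$ be the entire labeling, which takes finitely many values.

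For a leaf $j$, let $P_j$ make $V$ a vertex of the simplex, with probabilities given by the value of $p$ at the label of $j$. Then $\psi(P_j)=E\tau(p)$.

Each node at depth $m$ defines a candidate, whose $l$th component is $E\{a_l(p)\mid\mathcal F_l\}$ evaluated at the label of its ancestor at depth $l$. Under $P_j$, the candidate above $j$ has mean squared errors $v_l\le\delta_l^2$. The second tree gives laws $P'_j$ and candidates in the same way. Even if $s=s'$, there are at most $2M_l\le e^{t_l}$ initial segments. So all these laws lie in the model for suitable libraries.

Let $P_\circ$ use $r_0$ at the root label. It is common to both trees. We compare $P_\circ^n$ with the uniform mixture of the $P_j^n$.

*A second-moment bound.* Let $\Lambda_{jl}$ be the sample likelihood ratio, relative to $P_\circ^n$, of the law that uses $r_l$ at the depth-$l$ ancestor of $j$. Put $\Lambda_j=\Lambda_{j,m+1}$. Let $\mathcal A_j$ be an event that depends only on the responses and on the labels along the path to $j$.

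Suppose that the last common ancestor of $j$ and $j'$ has depth $l$. Under $P_\circ$, integrating out the later labels on the path to $j'$ turns $\Lambda_{j'}$ into $\Lambda_{jl}$. Hence

$$E_\circ(\Lambda_j1_{\mathcal A_j}\Lambda_{j'})=E_j(1_{\mathcal A_j}\Lambda_{jl}).$$

The fraction of such pairs is at most $1/M_l$. Depth zero gives a value of at most one. The contribution of depth $m+1$ is at most $C^n/M_{m+1}$, which we make arbitrarily small and omit.

The other depths that occur lie in $\mathcal L=\{1\le l\le m:M_{l+1}>M_l\}$. The corresponding $M_l$ are distinct powers of two. So any interval of length $\log2$ contains at most two of the $t_l$, $l\in\mathcal L$.

*The sharp bound.* Put $\epsilon=t_*^{-1/3}$. We may assume $\epsilon<1/4$, since otherwise the claim is trivial. Take a pair with objective at least $(1-\epsilon)\Omega_n$ and dilute it by $1-2\epsilon$. Let

$$\mathcal A_j=\{\log\Lambda_{jl}\le(1-\epsilon)t_l\text{ for all }l\in\mathcal L\}.$$

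Under $P_j$, $\log\Lambda_{jl}$ is a sum of bounded i.i.d. terms with total mean $nI_l\le(1-2\epsilon)t_l$. By positivity and Pinsker's inequality, its variance is at most $CnI_l$. Bernstein's inequality gives

$$\pi:=P_j^n(\mathcal A_j^c)\le\sum_{l\in\mathcal L}e^{-c\epsilon^2t_l}\le C\epsilon^{-2}e^{-c/\epsilon}.$$

Let $\bar\Lambda$ be the average of the $\Lambda_j$, and $\tilde\Lambda$ the average of the $\Lambda_j1_{\mathcal A_j}$. Then $E_\circ\tilde\Lambda=1-\pi$ and $E_\circ\tilde\Lambda^2\le1+4\sum_{\mathcal L}e^{-\epsilon t_l}$. It follows that

$$E_\circ|\bar\Lambda-1|\le\pi+\Big(2\pi+4\sum_{l\in\mathcal L}e^{-\epsilon t_l}\Big)^{1/2}\le C\epsilon .$$

The same holds for the second tree. The two mixtures are therefore within $C\epsilon$ in total variation, while their target values differ by $\Delta\ge(1-3\epsilon)\Omega_n$. For any estimator, the two average risks sum to at least $\Delta(1-C\epsilon)$. This proves the first inequality.

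*The bound up to constants.* Take a pair with objective at least $\Omega_n/2$, dilute it by a small constant $\theta$, and use no truncation. Positivity bounds the chi-squared divergence by a multiple of KL, so $E_j\Lambda_{jl}\le\exp(C\theta t_l)$. Thus

$$E_\circ\bar\Lambda^2-1\le4\sum_{l\in\mathcal L}e^{-t_l}(e^{C\theta t_l}-1)\le C\theta .$$

For small $\theta$ the two mixtures are within $1/2$ in total variation, which gives $\mathcal R_n\ge c\,\Omega_n$.

Finally, let $X$ take two values, at which $\tau\{p(X)\}$ is maximal and minimal. Put the true nuisance functions in the libraries. Varying the probabilities of these values by $cn^{-1/2}$ around $1/2$ gives $\mathcal R_n\ge cn^{-1/2}$. $\square$

### C Proof of Theorem 2

*Part (a).* Along a line in $\mathcal S$, let $\xi$ and $\zeta$ be the first derivatives of $g$ and $Q$. Then $\xi$ and $g^2\zeta$ are constant along the line. With $N(q)=\sum_bq_b\log q_b$, the second derivatives are

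$$\ddot Q=-\frac{2\xi\zeta}g,\qquad \ddot N=\frac{\xi^2}{g(1-g)}+\frac{g\zeta^2}{Q(1-Q)}. \tag{9}$$

Take an admissible array and $l\in\{1,2\}$. Let $\bar E$ average over the array and over the point $r_{l-1}+u(r_l-r_{l-1})$, where $u$ has density $2(1-u)$ on $[0,1]$. Taylor's formula and (9) give

$$E\tau(r_l)-E\tau(r_{l-1})=-\bar E\,\frac{\xi\zeta}{g},\qquad I_l-I_{l-1}\ge\bar E\Big\{\frac{\xi^2}{2g(1-g)}+2g\zeta^2\Big\}.$$

Define $x_l,z_l\ge0$ by $x_l^2=\bar E\{(\gamma/g)^3\xi^2\}$ and $z_l^2=\bar E\{(g/\gamma)\zeta^2\}$. Using $g\ge\gamma$ and the Cauchy–Schwarz inequality,

$$|E\tau(r_l)-E\tau(r_{l-1})|\le\frac{x_lz_l}\gamma,\qquad k_l:=k(x_l,z_l)\le I_l-I_{l-1},\qquad x_l^2\le E\{g(r_l)-g(r_{l-1})\}^2 .$$

For the last step, $E(Q\mid\mathcal F_2)-Q(r_2)=-\mathrm{Cov}(g,Q\mid\mathcal F_2)/g(r_2)$. Since $g$ is linear in $p$, we have $E\,\mathrm{Var}(g\mid\mathcal F_2)\le\delta_g^2-x_2^2$. Also $xz/\gamma\le\kappa\,k(x,z)$, with equality along a ray. Therefore

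$$|E\tau(p)-E\tau(r_0)|\le\kappa k_1+\gamma^{-1}\Big(x_2z_2+\delta_Q\sqrt{\delta_g^2-x_2^2}\Big),$$

where $k_1\le t_1/n$ and $k_1+k_2\le t_2/n$.

If $k_2>(t_2-t_1)/n$, shrink $(x_2,z_2)$ proportionally until equality holds. This lowers the right side by at most $\kappa\{k_2-(t_2-t_1)/n\}\le\kappa(t_1/n-k_1)$. In all cases,

$$|E\tau(p)-E\tau(r_0)|\le B_n, \tag{10}$$

and so $\Omega_n\le2B_n$.

For the converse, let $(x_1,z_1)$ lie on the ray of equality with $k(x_1,z_1)=t_1/n$. Let $(x_2,z_2)$ attain the maximum in $B_n$, and put $(x_3,z_3)=(\sqrt{\delta_g^2-x_2^2},\,\delta_Q)$. Choose $\theta_n\to0$ so slowly that $\omega_n=\theta_n^{-1/2}\max_l\max(x_l,z_l)\to0$.

On a stratum of probability $\theta_n$, start from $(g,Q)=(\gamma+4\omega_n,1/2)$ and take three symmetric two-point steps. Let the direction of step $l$ have $(\xi,\zeta)=\theta_n^{-1/2}(x_l,z_l)$ at its starting point. This defines $r_1$, $r_2$ and $p$. Define $p'$ with $-z_l$ in place of $z_l$. Off the stratum, let $p=p'$ be constant.

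All points stay in $\mathcal S$ for large $n$ and approach $(g,Q)=(\gamma,1/2)$. By (9) and the constancy of $\xi$ and $g^2\zeta$, all constraints hold up to factors $1+o(1)$, and the objective is $\{2+o(1)\}B_n$. Dilution by $1-o(1)$ makes the pair admissible. Theorem 1 gives the claim on $\mathcal R_n$.

*Part (b).* Set aside $n_0$ observations, with $t_2=o(n_0)$ and $n_0=o(n)$. Clip the candidates to the allowed ranges and select one by least squares for $V$ on these observations. By Hoeffding's maximal inequality, the resulting fit $\hat p$ satisfies

$$E|\hat p(X)-p(X)|^2\le\nu_n^2:=C\{\delta_g^2+\delta_Q^2+(t_2/n_0)^{1/2}\}\to0 .$$

For each remaining observation, let $u_i$ be the tangent plane of $\tau$ at $\hat p_i=\hat p(X_i)$, and put $\tau_i=\tau-u_i$. Thus $u_i(V_i)$ is the usual augmented inverse probability weighted term.

Apply the supergradient argument of Lemma 1 separately to the two signs in (10). This gives multipliers and numbers $\Phi_1,\Phi_2\ge0$ with

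$$U\ge\tau-\Phi_1,\qquad U'\ge-\tau-\Phi_2,\qquad\Phi_1+\Phi_2+T+D+D'\le2B_n+2/n .$$

Run Steps 2 and 3 on the remaining observations with $L_0=\nu_n\sqrt n$. In Step 2, replace $\pm\tau(p)$ by

$$\pm\tau_i(p)+(C_1/L_0)\,|p-\hat p_i|^2 .$$

Smoothness gives $|\tau_i(r)-\tau_i(r')|\le C(|r-\hat p_i|+|r'-\hat p_i|)\,|r-r'|$. For a large constant $C_1$, Jensen's inequality therefore yields

$$G_i\ge-\Phi_1-\Phi_2+\tau_i(r)-\tau_i(r')+L_0|r-r'|^2+\frac{C_1}{L_0}\big(|r-\hat p_i|^2+|r'-\hat p_i|^2\big)\ge-\Phi_1-\Phi_2 .$$

So Lemma 2 applies conditionally on the covariates and the pilot sample. The added penalty has mean $O(\nu_n/\sqrt n)$ at the truth, and $L_0/n=\nu_n/\sqrt n$.

Let $\mathrm{av}$ denote the average over the remaining observations. As in Appendix A, with $n-n_0\sim n$,

$$E\big\{|\hat\theta-D+B_n-\mathrm{av}\,\tau_i(p_i)|-B_n\big\}_+=o(B_n+n^{-1/2})$$

uniformly. Define $\hat\psi=\mathrm{av}\,u_i(V_i)+\hat\theta-D+B_n$. Since

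$$u_i(V_i)+\tau_i(p_i)=\tau(p_i)+\nabla\tau(\hat p_i)\cdot(V_i-p_i),$$

the average of the left side differs from $\psi+n^{-1}\sum_{i=1}^nD^*_P(X_i,V_i)$ by $o(n^{-1/2})$ in $L_2$. Markov's inequality gives the expansion.

Take $\hat\sigma$ to be the sample standard deviation of the $u_i(V_i)$. It is uniformly consistent because these terms are bounded and $\nu_n\to0$. The coverage statement follows from the Berry–Esseen theorem.

*Part (c).* Put $z=(1-\epsilon/2)z_\alpha$ and

$$dP_\pm=\Big\{1\pm\frac{z\,D^*_{P_0}}{\sigma(P_0)\sqrt n}\Big\}\,dP_0 .$$

For large $n$ these laws have $p(X)\in\mathcal S$, and $\psi(P_\pm)=\psi(P_0)\pm z\sigma(P_0)/\sqrt n+O(1/n)$. By local asymptotic normality, the total variation distance between $P_-^n$ and $P_+^n$ has a limit below $1-2\alpha$.

Apply the sharp construction of Appendix B to the pair from part (a). Place the stratum of probability at most $\theta_n$ on covariate values that have $P_0$-probability zero. Off this stratum, use $P_-$ for the first tree and $P_+$ for the second, and extend the candidates by the true nuisance functions. Let $\mathcal N_n$ consist of the resulting laws.

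The likelihood ratios within each tree are unchanged. So each mixture is within $o(1)$ of the product of its own root law. The two root laws arise from $P_-$ and $P_+$ by the same random replacement of observations, which cannot increase total variation. The two mixtures are therefore eventually at distance less than $1-2\alpha$, by a fixed margin. Their target values $\psi_-<\psi_+$ satisfy

$$\psi_+-\psi_-=\{2+o(1)\}\{B_n+z\sigma(P_0)/\sqrt n\}.$$

Suppose that $2c_n<\psi_+-\psi_-$ along a subsequence. Consider the event that the lower endpoint of the interval exceeds $\psi_-$. It has probability at most $\alpha+o(1)$ under the first mixture and at least $1-\alpha-o(1)$ under the second. This contradicts the bound on total variation. Hence $2c_n\ge\psi_+-\psi_-$ for large $n$, which proves the claim. $\square$
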